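\documentclass[11pt]{article}
\usepackage[letterpaper,hmargin=1.2in,vmargin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,float}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\T}{\intercal}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nm}[1]{\lVert #1\rVert_2}
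\newcommand{\nF}[1]{\lVert #1\rVert_{\mathrm F}}
\newcommand{\nN}[1]{\lVert #1\rVert_{\mathrm{nuc}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}

\title{\LARGE\bf Estimating Shared Structure\\from Short Trajectories with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data gathered from many individuals or systems often consist of short time series in which later inputs react to earlier outcomes. We study the estimation of an $r$-dimensional subspace that contains the $d$-dimensional parameters of $N$ linear systems, each observed for $T$ steps. Rui, Horel and Dahleh bounded the error for i.i.d.\ Gaussian regressors and examined time series by simulation. We give a polynomial-time estimator that attains the minimax rate, with no logarithmic loss, when the regressors may depend in an unknown way on the system's parameter and on its whole past. For scalar outputs and noise-to-signal ratio $\sigma$, the error is of order $\sigma\sqrt{d/(NT)}$ once $N$ passes an explicit threshold and $T$ is of order $\sigma^2$ plus $r$ times a logarithm. No stationarity, mixing or initial estimate is needed. Earlier rates of this form for dependent data required $T\gtrsim d$. We also show that $T\gtrsim r\log N$ is necessary for large $N$. Finally, we apply the result to low-rank vector autoregressions with trajectories much shorter than the state dimension.
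\end{abstract}

\section{Introduction}
A physician adjusts a treatment after seeing how the patient responded, and a controller chooses its input from past measurements. Records of this kind are available for many individuals, but each record is short. Suppose that system $i\in[N]$ produces $T$ observations
\begin{equation}\label{eq:model}
y_{it}=\beta_i^\T x_{it}+w_{it},\qquad t\in[T],
\end{equation}
with regressors $x_{it}\in\R^d$. If $T<d$, one record does not determine $\beta_i$. If all parameters lie in a common subspace $\cB_0$ of dimension $r\ll d$, however, the records can be pooled to learn $\cB_0$.

Rui, Horel and Dahleh \cite{rui} estimate $\cB_0$ by the principal components of truncated least squares estimates. Let $\sigma$ be the ratio of the noise level to the scale of the coefficients. For scalar outputs, i.i.d.\ standard Gaussian regressors and $T\le d$, their main theorem gives, with probability $1-\delta$,
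\begin{equation}\label{eq:old}
\nm{\sin\Theta(\hat\cB,\cB_0)}\lesssim
\Big(1+\frac{\sigma^2}{(\sqrt d-\sqrt{T-1})^2}\Big)\frac{d^2}{T^2}\sqrt{\frac dN\log\frac2\delta}.
\end{equation}
Their bound for $T>d$ never falls below $\sqrt{d/N}$. The proof uses that the design is rotationally invariant and independent of the parameters and the noise. Feedback can destroy all of these properties. In particular, the least squares noise is no longer centered, and averaging over systems does not remove its bias.

This raises two questions. Can the optimal rate for independent data be reached from records with feedback when $T\ll d$? How short can the records be?

We show that \eqref{eq:old} can be replaced by the minimax rate
\[
\nm{\sin\Theta(\hat\cB,\cB_0)}\lesssim\sigma\sqrt{\frac{d+\log(2/\delta)}{NT}}
\]
for all regressors that are persistently exciting and have bounded energy, under explicit conditions on $N$ and $T$ (Theorem~\ref{thm:main}). The required length is of order $\sigma^2$ plus $r$ times a logarithm, so $d$ enters it only logarithmically. The theorem also covers vector outputs, and hence autoregressions of the type simulated in \cite{rui}. The logarithm cannot be removed: two subspaces at distance of order $\sigma r^{-6}e^{-10T/r}$ can generate exactly the same data distribution (Theorem~\ref{thm:floor}).

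The method uses only linear statistics in which the weight of $y_{it}$ is determined before $w_{it}$ is drawn, so their noise is centered under any feedback. Inside a candidate subspace of dimension $O(r)$, such statistics recover the parameter with exponentially small bias. Outside it, they point towards the directions that the candidate misses.

\subsection{Related Work}

\paragraph{Meta-learning with independent data.}
Moment estimators of $\cB_0$ appear in \cite{tripuraneni,duchi}, and iterative methods in \cite{thekumparampil,ding}. Niu, Su, Xu and Yang \cite{niu} find the minimax rate up to logarithms for well-spread coefficients and noise of constant order. Cai, Chakraborty and Kpotufe \cite{cai} obtain sharp rates for general coefficient spectra, with $T\gtrsim d$ in the linear model. These works assume independent observations within each system. We borrow from \cite{duchi,niu} the deletion of diagonal terms and the use of products of two separate estimates.

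\paragraph{Dependent data.}
The closest result is due to Zhang, Toso, Anderson and Matni \cite{zhang}. They obtain a subspace error that decreases with $NT$ for mixing regressors, given a good initial subspace and $T\gtrsim d$. Zhang, Lee, Ziemann, Pappas and Matni \cite{zhang2} allow $T<d$ for the global minimizer of a nonconvex least squares problem, but their bound has a term that does not decrease with $N$. Joint identification of systems with a shared basis of transition matrices is studied in \cite{modi}. Our excitation assumption is a one-step form of the martingale small-ball condition of \cite{simchowitz}.

\paragraph{Panel data.}
Bias from feedback in short panels is classical \cite{nickell}. So is the use of early observations as instruments and of later ones to remove individual effects \cite{arellano}. Chamberlain \cite{chamberlain} showed that feedback combined with several individual effects can prevent identification; see also \cite{bonhomme}. Theorem~\ref{thm:floor} is a quantitative result of this kind for subspaces.

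\paragraph{Adaptive estimation and greedy methods.}
Recursion \eqref{eq:inner} below is the decorrelation scheme of Deshpande, Mackey, Syrgkanis and Taddy \cite{deshpande}, modified so that the regularizer shrinks with the remaining bias. Recursion \eqref{eq:outer} is a normalized least mean squares filter, and we use an energy inequality of the type studied in \cite{hassibi}. Alternating between enlarging and pruning a candidate follows \cite{needell,lee}.

\section{Preliminaries}

\subsection{General notations}
Let $[N]=\{1,\dots,N\}$. We use $\nm{\cdot}$ for the Euclidean and spectral norms, $\nF{\cdot}$ for the Frobenius norm, $\nN{\cdot}$ for the nuclear norm, and $\ip AB=\tr(A^\T B)$. Unless stated otherwise, the positive constants $c,C$ and those hidden in $\lesssim$ depend only on the constant $K$ of Section~\ref{sec:model}.

\subsection{Subspaces}
All projections are orthogonal, and $P^\perp=I-P$. Let $B_0\in\R^{d\times r}$ be an orthonormal basis of $\cB_0$ and $P_0=B_0B_0^\T$. For a subspace $\cU$ with projection $P$, put
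\[
\eps(\cU)=\nF{P^\perp B_0},\qquad \theta(\cU)=\nm{P^\perp B_0}.
\]
If $\dim\cU=r$, these are the Frobenius and spectral norms of $\sin\Theta(\cU,\cB_0)$, the diagonal matrix of sines of the principal angles. In that case $\nF{P-P_0}=\sqrt2\,\eps(\cU)$ and $\nm{P-P_0}=\theta(\cU)$. The unit sphere of a $j$-dimensional space has an $\eta$-net of size at most $(1+2/\eta)^j$.

\subsection{Random variables}
For a random vector $w\in\R^p$, we write $w\in\mathsf{subG}_p(\sigma^2)$ if $\E\exp\ip uw\le\exp(\sigma^2\nm u^2/2)$ for all $u$. Conditional assumptions refer to regular conditional laws and hold simultaneously in all directions.

\section{Model}\label{sec:model}
The $N$ systems are independent, but need not be identically distributed. Each follows \eqref{eq:model} with outputs $y_{it}\in\R^p$ and parameter $\beta_i=B_0\phi_i$, where $\phi_i\in\R^{r\times p}$. We drop the index $i$ when discussing one system, and stack its observations as $Y=X\beta+w$ with $X\in\R^{T\times d}$. Let $\cF_t$ be generated by $\phi$, $x_1,\dots,x_t$ and $w_1,\dots,w_{t-1}$.

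We assume that there are $K\ge2$ and $\sigma_\phi,\sigma_w>0$ such that the following hold for every system, every $t$, and all unit vectors $u\in\R^d$ and $v\in\R^r$.
\begin{enumerate}[label=(A\arabic*)]
\item \emph{Coefficients.} $\E[\phi\phi^\T]\succeq\sigma_\phi^2I_r$ and $\E\exp\big(\nm{\phi^\T v}^2/(K\sigma_\phi)^2\big)\le2$.
\item \emph{Noise.} Conditionally on $\cF_t$, $w_t\in\mathsf{subG}_p(\sigma_w^2)$.
\item \emph{Excitation.} $\P\big[|\ip u{x_t}|\ge1/K\mid x_1,\dots,x_{t-1}\big]\ge1/K$.
\item \emph{Energy.} $\E\big[\exp\big(\sum_{j\in I}\ip u{x_j}^2/K^2\big)\mid\phi\big]\le2^{|I|}$ for $I=[T]$ and for $I=\{t\}$.
\end{enumerate}
We set $\sigma=\sigma_w/\sigma_\phi$.

The model of \cite{rui} is the special case with $p=1$ and independent Gaussian regressors, for which $K=2$ suffices. In general the regressors need not be centered, stationary or mixing. For instance, $x_t$ may be a fresh standard Gaussian vector plus any function of $\phi$ and the past that has bounded norm. This function is unknown and may differ between systems.

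\section{Three-Stage Estimator}\label{sec:method}
The estimator maintains a candidate subspace $\cU$. The first stage summarizes each record relative to $\cU$. The second uses these summaries to enlarge and prune $\cU$ until it is close to $\cB_0$. The third removes most of the remaining error by solving linear equations.

Algorithm~\ref{alg:main} uses integers $s$, $J$ and $k=r+2sJ$. The values of $s/r$ and $J$ depend only on $K$ and are fixed in Appendix~\ref{app:main}. Each call to a subroutine uses a fresh batch of systems. The last call receives $\lfloor N/2\rfloor$ systems, and the other calls share the rest equally, rounding down. We write $\Eh$ for the average over the current batch.

\begin{algorithm}[H]
\caption{Subspace estimation under feedback}\label{alg:main}
\begin{algorithmic}[1]
\Require Records $(X_i,Y_i)_{i\in[N]}$; rank $r$; constant $K$; a number $L$ satisfying \eqref{eq:params}.
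\Ensure Preliminary estimate $\tilde\cB$ and final estimate $\hat\cB$.
\State $\cU\gets$ any subspace of dimension $r$
\For{$\lceil2L\rceil$ epochs}
\State repeat $J$ times: $\cU\gets\textsc{Expand}(\cU)$
\State $\cU\gets\textsc{Prune}(\cU)$ \Comment{Subspace recovery}
\EndFor
\State $\tilde\cB\gets\cU$
\State repeat $\lceil L\rceil+1$ times: $\cU\gets\textsc{Correct}(\cU)$ \Comment{Subspace correction}
\State $\hat\cB\gets\cU$
\end{algorithmic}
\end{algorithm}

\subsection{Individual estimates}
Let $P$ project onto $\cU$, where $\dim\cU\le k$, and let $g_t=Px_t$. Let $I_1,\dots,I_4$ be consecutive time blocks of length $n=\lfloor T/4\rfloor$.

\paragraph{Weights inside the candidate.}
Set $\alpha=100K^3$. On a block $I$, start from $R=P$ and compute
\begin{equation}\label{eq:inner}
\gamma_t=\frac1{n\nm{R_{t-1}}/\alpha+\nm{g_t}^2},\qquad
a_t=\gamma_tR_{t-1}g_t,\qquad R_t=R_{t-1}-a_tg_t^\T.
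\end{equation}
Let $V_I\in\R^{T\times d}$ have rows $a_t^\T$ on $I$ and zero rows elsewhere. If $R_I$ is the final value of $R_t$, then $V_I^\T XP=P-R_I$.

\paragraph{Weights outside the candidate.}
On $I_2$, start from $S=0$ and compute
\begin{equation}\label{eq:outer}
h_t=\frac{kP^\perp x_t-S_{t-1}g_t}{k+\nm{g_t}^2},\qquad S_t=S_{t-1}+h_tg_t^\T.
\end{equation}
Let $H$ have rows $h_t^\T$ on $I_2$ and zero rows elsewhere, so that the final value of $S_t$ is $S=H^\T XP$. Put $W=(H-V_{I_3}S^\T)/n$ and denote its rows by $b_t^\T$. Then $W=WP^\perp$ and $W^\T XP=SR_{I_3}/n$.

The summaries of a record are
\[
q=V_{I_1}^\T Y,\qquad z=W^\T Y,\qquad q'=V_{I_4}^\T Y,\qquad M=W^\T XP^\perp.
\]
Here $q$ and $q'$ estimate $\beta$ inside $\cU$, and $z$ is a noisy version of $MP^\perp\beta$. Row $t$ of each weight matrix depends only on $x_1,\dots,x_t$.

\subsection{Subspace recovery}
Form the matrices
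\[
Z_1=\Eh[zq^\T],\qquad
Z_2=\Eh\Big[\sum_{t\ne t'}\ip{y_t}{y_{t'}}\,b_tb_{t'}^\T\Big],\qquad
Z_3=\Eh[q'q^\T].
\]
\textsc{Expand} adds to $\cU$ the top $s$ left singular vectors of $Z_1$ and the top $s$ eigenvectors of $Z_2$, all chosen within $\cU^\perp$. If $\dim\cU^\perp\le s$, it returns $\R^d$. The matrix $Z_1$ serves to improve directions of $\cB_0$ that are already close to $\cU$, and $Z_2$ to detect the others. \textsc{Prune} returns the span of the top $r$ eigenvectors of $Z_3+Z_3^\T$.

\subsection{Subspace correction}
When $\dim\cU=r$ and $\cU$ is close to $\cB_0$, the latter is the graph of a linear map from $\cU$ to $\cU^\perp$. On the space $\cT=\{A\in\R^{d\times d}:A=P^\perp AP\}$ of such maps, define
\[
\hat\cH(A)=\Eh[MAq'q^\T].
\]
\textsc{Correct} solves $\hat\cH(\hat\Delta)=Z_1$ and returns $\{u+\hat\Delta u:u\in\cU\}$. It returns $\cU$ if $\hat\cH$ is singular. The whole algorithm consists of polynomially many standard linear algebra operations.

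\section{Results}

\subsection{Sample complexity}
For $0<\delta<1$, let
\begin{equation}\label{eq:params}
L\ge\log\frac{eNTdp}{\delta\min(1,\sigma)},\qquad
\nu^2=\frac{\sigma^2}T\Big(1+\frac{p\sigma^2}T\Big),\qquad
N_0=r+\frac{d(r+p\sigma^2)}T.
\end{equation}

\begin{theorem}\label{thm:main}
There is a constant $C_*$, depending only on $K$, with the following property. Assume \emph{(A1)--(A4)} and
\begin{equation}\label{eq:length}
T\ge C_*\big(rL+\min(p,r)\,\sigma^2\big).
\end{equation}
If $N\ge C_*L^8rN_0$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\nm{\sin\Theta(\hat\cB,\cB_0)}\lesssim\nu\sqrt{\frac{d+\log(2/\delta)}N}.
\end{equation}
Under the weaker condition $N\ge C_*L^4N_0$, with probability at least $1-\delta$,
\begin{equation}\label{eq:prelim}
\nF{\sin\Theta(\tilde\cB,\cB_0)}\lesssim L^2\nu\sqrt{\frac{rd}N}.
\end{equation}
\end{theorem}

Appendix~\ref{app:main} contains the proof. Each expansion captures a fixed fraction of the part of $\cB_0$ that the candidate misses, wherever the candidate lies. Pruning loses at most a constant factor, so each epoch halves the error until it reaches the noise level. The leading error of a correction is a martingale, whose spectral norm can be bounded without a logarithm.

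For $p=1$, condition \eqref{eq:length} gives $\nu\asymp\sigma/\sqrt T$. In the usual scaling $\sigma_\phi^2=1/r$ and $\sigma_w=1$, the length condition is $T\gtrsim rL$ and the rate is $\sqrt{rd/(NT)}$. For $T\le d$, the condition for \eqref{eq:prelim} then reads $NT\gtrsim L^4rd$, which is the number of parameters of $\cB_0$ up to logarithms.

\subsection{Lower bounds}
The rate in \eqref{eq:main} is optimal even for independent data. The next statement is a routine extension to vector outputs of the lower bound in \cite{niu}.

\begin{proposition}\label{prop:minimax}
Let $\sigma_\phi=1$, $\sigma_w=\sigma$, and let $d-r$ exceed a universal constant. For every estimator there is a model with independent Gaussian regressors, satisfying \emph{(A1)--(A4)} with $K=2$, in which
$\nm{\sin\Theta(\hat\cB,\cB_0)}\gtrsim\min\{1,\nu\sqrt{(d-r)/N}\}$
with probability at least $1/2$.
\end{proposition}

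With independent Gaussian regressors, \eqref{eq:old} tends to zero as $N\to\infty$ for every fixed $T$. Under feedback this is impossible.

\begin{theorem}\label{thm:floor}
Let $3\le r<d$, $p=1$ and $0<\sigma^2\le T$. There are two models satisfying \emph{(A1)--(A4)} with $K=24$, $\sigma_\phi=1$ and $\sigma_w=\sigma$, under which a record $(X,Y)$ has the same law, and whose subspaces satisfy
\[
\nm{\sin\Theta(\cB_0,\cB_0')}\ge 10^{-5}\,\sigma r^{-6}e^{-10T/r}.
\]
\end{theorem}

Whatever $N$ is, every estimator errs by at least half this distance, with probability at least $1/2$, in one of the two models. A guarantee of the form \eqref{eq:main} with $\delta=1/4$ therefore forces
\[
T\ge\frac r{20}\log\frac{cN}{dr^{12}}.
\]
Thus $T\gtrsim r\log N$ is necessary once $N$ exceeds a fixed power of $d$. Both lower bounds are proved in Appendix~\ref{app:lower}.

\subsection{Comparison with related work}
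In the model of \cite{rui}, and under the conditions of Theorem~\ref{thm:main}, the bound \eqref{eq:main} improves on theirs by a factor of order at least $(\sqrt T/\sigma)\max(1,d^2/T^2)$. It does not deteriorate near $T=d$, and it has the decay in $\sqrt T$ that they left open. For independent isotropic data this rate was already known, up to logarithms in \cite{niu} and for $T\gtrsim d$ in \cite{cai}. What is new is that it holds under feedback with $T\ll d$. The estimator of \cite{niu} does not apply there: it needs independent halves of each record, and it targets the span of the vectors $\E[x_{it}x_{it}^\T]\beta_i$.

For dependent data, each iteration of the method in \cite{zhang} inverts a $d\times d$ sample covariance for every system. Its analysis requires $T\gtrsim\tau_{\rm mix}d$, where $\tau_{\rm mix}$ is a mixing time. It also requires identical marginals over time and an initial subspace close to $\cB_0$, and its error bound contains $\tau_{\rm mix}$ and a logarithm. Theorem~\ref{thm:main} replaces $\tau_{\rm mix}d$ by $rL$ and removes the other requirements and factors. The prediction bounds of \cite{zhang2} contain a term of order $\sigma_w^2pr/T$. That term is natural for prediction, but the subspace bounds that it implies stop improving as $N$ grows.

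\subsection{Time series estimation}
Consider the autoregressions
\[
x_{i,t+1}=A_ix_{it}+w_{it},\qquad t\in[T],
\]
where the rows of $A_i\in\R^{d\times d}$ lie in $\cB_0$. The vectors $x_{i1}$ and $w_{it}$ are standard Gaussian, and all $A_i$, $x_{i1}$ and $w_{it}$ are independent. Systems of this form are simulated in \cite{rui}, with $\nm{A_i}=1$. We replace that normalization by a uniform stability condition.

\begin{corollary}
Suppose that $\sum_{j\ge0}\nm{A_i^j}\le\Lambda$ almost surely and $\E[A_i^\T A_i]\succeq P_0/\Lambda$. Let $L=\log(eNTd^2/\delta)$. There is $C$, depending only on $\Lambda$, such that if $T\ge CrL$ and $N\ge CL^8r(r+d^2/T)$, then with probability at least $1-\delta$,
\[
\nm{\sin\Theta(\hat\cB,\cB_0)}\le C\sqrt{\Big(1+\frac dT\Big)\frac{d+\log(2/\delta)}{NT}}.
\]
\end{corollary}

\begin{proof}
Take $p=d$, $y_t=x_{t+1}$, $\beta=A^\T$, $\sigma_w=1$ and $\sigma_\phi^2=1/\Lambda$. Then (A2) holds, and (A1) holds because $\nm A\le\Lambda$. Given $A$ and the past states, $x_t$ is Gaussian with identity covariance, which gives (A3). Given $A$, the vector $Xu$ is centered Gaussian with covariance at most $\Lambda^2I_T$, by Young's convolution inequality. This gives (A4). In each case $K$ depends only on $\Lambda$, and Theorem~\ref{thm:main} applies.
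\end{proof}

\section{Conclusion}
A shared subspace can be learned from records with unknown feedback, in polynomial time and at the rate that is optimal for independent data. The cost of feedback is a record length of order $r\log N$ for large $N$. We have not shown that the term $\min(p,r)\sigma^2$ in \eqref{eq:length} or the thresholds on $N$ are necessary, and we have not optimized the dependence on $K$. For independent regressors outside these conditions, Theorem~\ref{thm:main} does not replace the bounds of \cite{rui,niu}.

\appendix

\section{Properties of the weights}\label{app:weights}
This appendix concerns one system and a fixed subspace $\cU$ with $1\le\dim\cU\le k$. We assume that $r\le k$ and that $T/k$ exceeds a large constant. No constant here depends on $k$.

Call a sequence $(u_t)$ in $\R^d$ a \emph{strategy} if $u_t$ is a function of $x_1,\dots,x_{t-1}$. With $C_0=1024K^3$, call a time $t$ \emph{useful} for the strategy if
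\[
|\ip{u_t}{x_t}|\ge\nm{u_t}/K\qquad\text{and}\qquad\nm{g_t}^2\le C_0k.
\]

\begin{lemma}\label{lem:design}
\emph{(a)} For a fixed projection $Q$ of rank $j$, we have $\nm{XQ}^2\le8K^2(T+j)$ with probability at least $1-e^{-T}$.

\emph{(b)} Fix a block $I$ and at most $e^{n/(8K)}$ strategies. With probability at least $1-2e^{-cT}$, each of them has at least $n/(8K)$ useful times in $I$.
\end{lemma}

\begin{proof}
(a) By (A4), $\P[\nm{Xu}^2>2K^2(T+j)]\le2^Te^{-2T-2j}$ for a unit vector $u$. Take a union bound over a $1/2$-net of size $5^j$, which determines the norm up to a factor of $2$.

(b) For one strategy, let $m_I$ count the times in $I$ that meet the first condition. Iterating (A3) gives $\E e^{-m_I}\le e^{-n/(2K)}$, so $\P[m_I<n/(4K)]\le e^{-n/(4K)}$. Take a union bound over the strategies. On the event in (a) for $Q=P$, we have $\sum_t\nm{g_t}^2\le16K^2kT\le128K^2kn$. Hence the second condition fails at most $n/(8K)$ times.
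\end{proof}

\begin{lemma}\label{lem:inner}
The bound $\nm{V_I}^2\le4\alpha/n$ always holds. With probability at least $1-2e^{-cT}$, we also have $\nm{R_I}\le2e^{-cT/k}$.
\end{lemma}

\begin{proof}
We have $R_t=R_{t-1}(I-\gamma_tg_tg_t^\T)$ with $\gamma_t\nm{g_t}^2<1$. Thus $R_t\ne0$, $R_t=PR_tP$, and
\begin{equation}\label{eq:decrease}
R_{t-1}R_{t-1}^\T-R_tR_t^\T\succeq\gamma_tR_{t-1}g_tg_t^\T R_{t-1}^\T=a_ta_t^\T/\gamma_t.
\end{equation}
Let \emph{phase} $j\ge0$ consist of the times $t\in I$ with $2^{-j-1}<\nm{R_{t-1}}\le2^{-j}$. Each phase is an interval, possibly empty. In phase $j$ we have $\gamma_t\le\alpha2^{j+1}/n$. Telescoping \eqref{eq:decrease} within each phase gives
\[
V_I^\T V_I=\sum_ta_ta_t^\T\preceq\sum_{j\ge0}\frac{\alpha2^{j+1}}n4^{-j}I_d=\frac{4\alpha}nI_d.
\]

Now let $j_*=\lfloor c_1n/k\rfloor$ for a small constant $c_1$, and fix a $1/2$-net of the unit sphere of $\cU$. Each sequence $v_0,\dots,v_{j_*-1}$ of net points defines a strategy: $u_t=R_{t-1}^\T v_j$ during phase $j<j_*$, and $u_t=0$ otherwise. There are at most $5^{kj_*}$ such strategies, so Lemma~\ref{lem:design}(b) applies. By \eqref{eq:decrease}, $\nm{R_t^\T v_j}^2$ never increases. Since $u_t\in\cU$, each useful time in phase $j$ multiplies it by at most
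\[
1-\frac{\gamma_t}{K^2}\le\exp\Big(-\frac1{K^2(n2^{-j}/\alpha+C_0k)}\Big).
\]
Suppose that $\nm{R_I}>2^{-j_*}$, so that every time lies in a phase $j<j_*$. For the last time $t$ of each nonempty phase $j$, choose $v_j$ with $\nm{R_{t-1}^\T v_j}\ge\nm{R_{t-1}}/2>2^{-j-2}$. Before that time, the squared norm has dropped within the phase by a factor of less than $16$. The resulting strategy therefore has at most
\[
\sum_{j<j_*}\Big(1+3K^2\big(n2^{-j}/\alpha+C_0k\big)\Big)\le\frac{0.06\,n}K+j_*(1+3K^2C_0k)<\frac n{8K}
\]
useful times, if $c_1$ is small. This is impossible on the event of Lemma~\ref{lem:design}(b).
\end{proof}

\begin{lemma}\label{lem:outer}
For all $v\in\cU^\perp$, we always have $\nm{S^\T v}\le\sqrt{2k}\,\nm{Xv}$ and $\nm{Wv}\lesssim\nm{Xv}/T$. For a fixed subspace $\mathcal S\subset\cU^\perp$ of dimension at most $r$, with probability at least $1-3e^{-cT}$,
\[
\ip v{Mv}\ge c\nm v^2\qquad\text{for all }v\in\mathcal S.
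\]
\end{lemma}

\begin{proof}
Let $s_t=S_t^\T v\in\cU$. Recursion \eqref{eq:outer} gives $P^\perp x_t=h_t+S_tg_t/k$ and $s_t-s_{t-1}=\ip v{h_t}g_t$. Therefore
\begin{equation}\label{eq:energy}
\ip{Hv}{Xv}=\nm{Hv}^2+\frac1k\sum_{t\in I_2}\ip{s_t}{s_t-s_{t-1}}\ge\nm{Hv}^2+\frac{\nm{S^\T v}^2}{2k}.
\end{equation}
By Cauchy--Schwarz, $\nm{Hv}\le\nm{Xv}$ and $\nm{S^\T v}\le\sqrt{2k}\,\nm{Xv}$. Lemma~\ref{lem:inner} gives $\nm{V_{I_3}S^\T v}\le\sqrt{8\alpha k/n}\,\nm{Xv}$. This proves the bound on $Wv$. With \eqref{eq:energy}, it also gives
\begin{equation}\label{eq:coercive}
n\ip v{Mv}\ge\nm{Hv}^2-\sqrt{8\alpha k/n}\,\nm{Xv}^2.
\end{equation}

For a unit vector $v\in\mathcal S$, the strategy $u_t=v-s_{t-1}/k$ on $I_2$ satisfies $\nm{u_t}\ge1$ and
\[
\ip v{h_t}=\frac{\ip{u_t}{x_t}}{1+\nm{g_t}^2/k}.
\]
If it has $n/(8K)$ useful times, then $\nm{Hv}\ge c\sqrt n$. By Lemma~\ref{lem:design}(a), $\nm{Hv}\le\nm{Xv}\le C\sqrt n\,\nm v$ throughout $\mathcal S$. Apply Lemma~\ref{lem:design}(b) to a net of mesh $c/(2C)$, which has at most $e^{C'r}$ points. We get $\nm{Hv}\ge c\sqrt n/2$ for all unit $v\in\mathcal S$. Since $k/n$ is small, \eqref{eq:coercive} completes the proof.
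\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
The algorithm is invariant under rescaling of the outputs, so we take $\sigma_\phi=1$ and $\sigma_w=\sigma$. We first study one call, with a batch of size $m$. We condition on earlier batches, so that $\cU$ is fixed. Write $\eps,\theta$ for its errors and $\eps_+,\theta_+$ for those of the output. Note that $\eps\le\sqrt r$. The symbol $\E$ now includes an average over the systems of the batch. Put
\begin{gather*}
D=1+\frac dT,\qquad\mu=\frac{p\sigma^2}T,\qquad\kappa^2=\frac{\min(p,r)\sigma^2}T,\\
\eps_m=L^{3/2}\nu\sqrt{\frac{kd}m},\qquad\rho_m=\sqrt{\frac{L^3N_0}m}.
\end{gather*}
Since $\sigma^2\le T$ and $r\le\min(d,T)$,
\begin{equation}\label{eq:N0}
d\mu\le N_0,\qquad d\nu^2\le2N_0,\qquad Dr(1+\nu^2)\le5N_0.
\end{equation}

\paragraph{Constants.}
Until $s/r$ and $J$ have been chosen, hidden constants do not depend on them. We choose $C_*$ last, and $o(1)$ denotes a bound that tends to zero as $C_*\to\infty$. Thus $\kappa$, $\kappa^2k/r$ and $kL/T$ are $o(1)$. So is $\rho_m$, because $m\gtrsim N/(JL)$ and $N\ge C_*L^4N_0$.

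\paragraph{Exceptional events.}
Fix a large absolute constant $\ell$, and let $O(1)$ denote absolute constants independent of $\ell$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $e^{-(\ell-O(1))L}$. This is preserved by intersections of $e^{O(1)L}$ events. A quantity is \emph{negligible} if it is at most $e^{-(\ell/4-O(1))L}$.

By \eqref{eq:length}, the events of Appendix~\ref{app:weights} hold w.o.p., and on them $\nm{R_I}$ is negligible. By the deterministic bounds on the weights, every statistic of one system used below is bounded by a fixed polynomial in $\nF X$, $\nF\beta$, $\nF w$ and the dimensions. Its moments of any fixed order are therefore at most $e^{O(1)L}$. By Cauchy--Schwarz, exceptional events contribute negligibly to expectations. We omit negligible additive terms. For large $\ell$ they are below $e^{-10L}$, so they are absorbed by the error levels $\eps_m$, $\rho_m$ and $\nu/\sqrt N$, each of which is at least $e^{-L}$.

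We use two concentration tools. If $c_t\in\R^p$ is $\cF_t$-measurable, then (A2) and the exponential supermartingale give, for fixed $v,x>0$,
\begin{equation}\label{eq:mart}
\P\Big[\Big|\sum_t\ip{c_t}{w_t}\Big|>\sigma\sqrt{2vx},\ \sum_t\nm{c_t}^2\le v\Big]\le2e^{-x}.
\end{equation}
The same holds for sums over several systems, by concatenating their records. The second tool is the following.

\begin{lemma}\label{lem:conc}
Let $Z$ be a matrix statistic of one system as above, and let $R\ge e^{-O(1)L}$. Each conclusion holds w.o.p.
\begin{enumerate}[label=\emph{(\alph*)}]
\item If $\nm Z\le R$ w.o.p.\ and $\nm{\E ZZ^\T},\nm{\E Z^\T Z}\le v$, then $\nm{\Eh Z-\E Z}\lesssim\sqrt{vL/m}+RL/m$.
\item If $\nF Z\le R$ w.o.p., then $\nF{\Eh Z-\E Z}\lesssim R\sqrt{L/m}$.
\item If $Z\succeq0$ and $\nm Z\le R$ w.o.p., then
$\frac12\E Z-\frac{CRL}mI\preceq\Eh Z\preceq\frac32\E Z+\frac{CRL}mI$.
\end{enumerate}
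\end{lemma}

\begin{proof}
The matrix Bernstein inequality \cite[Thm.~1.6]{tropp} states that independent centered $d_1\times d_2$ matrices $G_i$ with $\nm{G_i}\le R$ satisfy
\[
\P\Big[\Big\lVert\sum_iG_i\Big\rVert_2\ge x\Big]\le(d_1+d_2)\exp\Big(-\frac{x^2/2}{V+Rx/3}\Big),
\]
where $V=\max\{\nm{\sum_i\E G_iG_i^\T},\nm{\sum_i\E G_i^\T G_i}\}$. For (a), set $Z$ to zero where $\nm Z>R$, center it, and apply this inequality. For (b), view $Z$ as a vector and use $m\ge L$. For (c), put $\lambda=CRL/m$ and conjugate the truncated matrix by $(\E Z+\lambda I)^{-1/2}$. Its norm and its second moment are then at most $R/\lambda$. For large $C$, part (a) bounds its deviation by $1/2$.
\end{proof}

Let $\Pi\in\R^{p\times p}$ project onto the row space of $\beta$. It is a function of $\phi$, has rank at most $\min(p,r)$, and satisfies $\beta\Pi=\beta$. Up to negligible terms involving the matrices $R_I$,
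\begin{equation}\label{eq:decomp}
q=\beta+f+\zeta,\qquad q'=\beta+f'+\zeta',\qquad z=\bar z+\xi,
\end{equation}
where
\[
f=(V_{I_1}^\T X-I_d)P^\perp\beta,\qquad\zeta=V_{I_1}^\T w,\qquad\bar z=MP^\perp\beta,\qquad\xi=W^\T w,
\]
and $f',\zeta'$ are defined in the same way from $I_4$. Right multiplication by $\Pi$ fixes $f$, $f'$ and $\bar z$. Put $\bar q=q\Pi=\beta+f+\zeta\Pi$.

We write $Z\lhd a$ if $\E\nF Z^2\lesssim a^2$ and, w.o.p., $\nF Z\lesssim\sqrt L\,a$.

\begin{lemma}\label{lem:basic}
Let $A$ be a fixed $d\times d$ matrix, and let $Q,Q'$ be fixed projections of rank at most $k$.
\begin{enumerate}[label=\emph{(\alph*)}]
\item W.o.p., $\nm{WQ}^2\lesssim1/T$, $\nm W^2\lesssim D/T$, $\nF W^2\lesssim d/T$, and
\[
\nm{QMQ'}\lesssim1,\qquad\nm{MQ}+\nm{QM}\lesssim\sqrt D,\qquad\nm M\lesssim D.
\]
\item $A\beta\lhd\nF{AB_0}$; \ $f,f',Q\bar z\lhd\eps$; \ and $\bar z\lhd\sqrt D\,\eps$.
\item Let $\eta$ be $\zeta$, $\xi$ or $\zeta'$, and let $t_0$ be the first time of $I_1$, $I_2$ or $I_4$, respectively. Then $\eta$ has mean zero given $\cF_{t_0}$. For an $\cF_{t_0}$-measurable matrix $F$ with at most $d+p$ columns, w.o.p.,
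\[
\nF{A\eta F}\lesssim\sigma\sqrt{L/T}\,\nF A\nF F.
\]
Moreover, $A\eta\Pi\lhd\kappa\nF A$ and $A\eta\lhd\sqrt\mu\,\nF A$.
\item $\bar q\lhd\sqrt r$ and $q\lhd\sqrt{k(1+\mu)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $\nm{Wv}\lesssim\nm{XP^\perp v}/T$ and Lemma~\ref{lem:design}(a).

For (b), (A1) and convexity give $\E\exp(\nF{A\beta}^2/(K\nF{AB_0})^2)\le2$. In particular $P^\perp\beta\lhd\eps$. The columns of $P^\perp\beta$ lie in the fixed subspace $P^\perp\cB_0$. The other claims thus follow from (a) and Lemmas~\ref{lem:design}(a) and~\ref{lem:inner}.

For (c), let $V$ be the weight matrix that defines $\eta$. For a fixed vector $u$, we have $\nm{Vu}^2\lesssim\nm u^2/T$, both w.o.p.\ and in expectation. Each entry of $A\eta F$ is a sum of the form in \eqref{eq:mart}, which gives the bounds that hold w.o.p. Orthogonality of martingale increments gives $\E\nF{A\eta\Pi}^2\le\sigma^2\min(p,r)\,\E\nF{VA^\T}^2$. The same holds for $A\eta$ with $p$ in place of $\min(p,r)$.

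Part (d) follows from (b) and (c), since $\zeta=P\zeta$ and $\kappa^2k\le r$.
\end{proof}

\begin{lemma}\label{lem:moments}
Let $\Gamma=\E[\bar z\bar z^\T]$. W.o.p.,
\begin{gather}
\nF{\Eh[\xi q^\T]}\lesssim\eps_m,\qquad
\nF{Z_1-\E[\bar z\bar q^\T]}\lesssim\rho_m\eps+\eps_m,\label{eq:Z1}\\
\tfrac14\Gamma-o(1)I\preceq Z_2\preceq3\Gamma+o(1)I.\label{eq:Z2}
\end{gather}
\end{lemma}

\begin{proof}
We have $zq^\T=\bar z\bar q^\T+\xi q^\T$. The second term is centered, because $q$ is known when $I_2$ begins. By Lemma~\ref{lem:basic}, the Frobenius norms of the two terms are w.o.p.\ at most $CL\sqrt{Dr}\,\eps$ and $CL\nu\sqrt{kd}$. Lemma~\ref{lem:conc}(b) gives \eqref{eq:Z1}.

For \eqref{eq:Z2}, split each output along $\Pi$ and $\Pi^\perp$. The summand of $Z_2$ becomes
\[
(\bar z+\xi\Pi)(\bar z+\xi\Pi)^\T-G+G',
\]
where
\[
G=\sum_t\nm{\Pi y_t}^2b_tb_t^\T,\qquad G'=\sum_{t\ne t'}\ip{w_t}{\Pi^\perp w_{t'}}b_tb_{t'}^\T.
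\]
In the semidefinite order, the first term lies between $\frac12\bar z\bar z^\T-\xi\Pi\xi^\T$ and $2\bar z\bar z^\T+2\xi\Pi\xi^\T$. Both $\bar z\bar z^\T$ and $\xi\Pi\xi^\T$ have norm at most $CLN_0$ w.o.p., and $\nm{\E[\xi\Pi\xi^\T]}\lesssim\kappa^2$. By Lemma~\ref{lem:conc}(c), the average of the first term satisfies \eqref{eq:Z2}.

By (A4) for singletons, w.o.p.\ $\max_t\nm{\beta^\T x_t}^2\lesssim L\nF\beta^2$. Also $\E[\nm{\Pi w_t}^2\mid\cF_t]\le\min(p,r)\sigma^2$. Hence $\nm{\E G}\lesssim rL/T+\kappa^2=o(1)$. W.o.p.,
\[
\nm G\lesssim(L^2r+Lp\sigma^2)\nF W^2\lesssim L^2N_0.
\]
Lemma~\ref{lem:conc}(c) gives $\nm{\Eh G}=o(1)$.

Finally, fix unit vectors $u,v$. Then $u^\T G'v$ is the sum of
\[
\sum_t\ip{b_t}u\Big\langle w_t,\ \Pi^\perp\sum_{t'<t}\ip{b_{t'}}v\,w_{t'}\Big\rangle
\]
and the same expression with $u,v$ exchanged. Thus $\E G'=0$. By \eqref{eq:mart}, all the inner sums have norm at most $C\sigma\sqrt{pL/T}$ w.o.p. A second use of \eqref{eq:mart} gives $|u^\T G'v|\lesssim L\sqrt p\,\sigma^2/T$ w.o.p. Summing squares over coordinates and using \eqref{eq:N0}, we get $\nm{G'}\lesssim LN_0$ w.o.p.\ and $\nm{\E[(G')^2]}\lesssim L^2N_0$. Lemma~\ref{lem:conc}(a) gives $\nm{\Eh G'}=o(1)$.
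\end{proof}

\begin{lemma}[Expansion]\label{lem:expand}
For a suitable integer $s/r$ depending only on $K$, the output of \textsc{Expand} satisfies, w.o.p.,
\[
\eps_+\le\max\{(1-c)\eps,\ C\eps_m\}.
\]
\end{lemma}

\begin{proof}
We may assume $\dim\cU^\perp>s$ and $\eps\ge\eps_m$. Let $Q_1,Q_2$ project onto the two spaces selected from $Z_1,Z_2$, and let $Q$ project onto their sum. With $\chi=\nF{QB_0}$, we have $\eps_+^2=\eps^2-\chi^2$. We work on the event of Lemma~\ref{lem:moments}. In the expectations below, $Q_1$ and $Q_2$ are held fixed. This is legitimate because our bounds on expectations hold for every deterministic projection of rank at most $k$.

Choose an orthonormal basis $(u_j)$ of $\cB_0$ such that the vectors $P^\perp u_j$ are orthogonal, with lengths $\sin\theta_j$. The vectors $Pu_j$ are then orthogonal too. For a threshold $\tau\le1/2$, put
\[
A=\sum_{\sin\theta_j\le\tau}\frac{P^\perp u_j(Pu_j)^\T}{\cos^2\theta_j},\qquad
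A'=\sum_{\sin\theta_j>\tau}P^\perp u_ju_j^\T.
\]
Then $P^\perp\beta=A\beta+A'\beta$, and
\[
\nm A\le2\tau,\qquad\nF A\le2\eps,\qquad\nN A\le2\sqrt r\,\eps,\qquad\nN{A'}\le\eps^2/\tau.
\]
By (A1) and Lemma~\ref{lem:outer} with $\mathcal S=P^\perp\cB_0$,
\begin{equation}\label{eq:three}
\eps^2\lesssim\E\ip{P^\perp\beta}{\bar z}
=\E\ip{Q_1A\beta+Q_2A'\beta}{\bar z}+\E\ip{Q_1^\perp A\beta}{\bar z}+\E\ip{Q_2^\perp A'\beta}{\bar z}.
\end{equation}

\emph{First term.} Both $\nF{Q_1AB_0}$ and $\nF{Q_2A'B_0}$ are at most $\chi$. By Lemma~\ref{lem:basic}(b) and Cauchy--Schwarz, this term is at most $C\chi\eps$.

\emph{Second term.} The matrix $Q_1^\perp A$ has rank at most $r$, and
\[
Q_1^\perp A(\bar q-\beta)=Q_1^\perp A(f+\zeta\Pi)\lhd(\tau+\kappa)\eps.
\]
Replacing $\beta$ by $\bar q$ therefore changes this term by at most $C(\tau+\kappa)\eps^2$. Let $e_1=\nF{Z_1-\E[\bar z\bar q^\T]}$. Since $Q_1$ selects the top $s$ singular vectors,
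\[
s\nm{Q_1^\perp Z_1}\le\nN{Q_1Z_1}\le\E\big[\nF{Q_1\bar z}\nF{\bar q}\big]+\sqrt s\,e_1\lesssim\sqrt r\,\eps+\sqrt s\,e_1.
\]
For $s\ge r$, it follows that
\[
\E\ip{Q_1^\perp A\bar q}{\bar z}\le\nN A\nm{Q_1^\perp Z_1}+\nF A\,e_1\lesssim\frac rs\eps^2+\eps e_1.
\]

\emph{Third term.} For a unit vector $u\in\cU^\perp$ with $Q_2u=0$, \eqref{eq:Z2} gives
\[
\tfrac14u^\T\Gamma u-o(1)\le u^\T Z_2u\le\frac{\tr(Q_2Z_2)}s\le\frac{3\,\E\nF{Q_2\bar z}^2}s+o(1)\lesssim\frac rs+o(1).
\]
As $\Gamma$ vanishes on $\cU$, we get $\nm{Q_2^\perp\Gamma Q_2^\perp}\lesssim r/s+o(1)$. Since $\nm{\E\beta\beta^\T}\lesssim1$, Cauchy--Schwarz bounds the third term by
\[
\nN{A'}\,\nm{\E[Q_2^\perp\bar z\beta^\T]}\lesssim\frac{\eps^2}\tau\sqrt{r/s+o(1)}.
\]

Insert these bounds and \eqref{eq:Z1} into \eqref{eq:three}, and divide by $\eps$:
\[
\eps\le C(\chi+\eps_m)+C\eps\Big(\tau+\frac rs+\frac{\sqrt{r/s+o(1)}}\tau+o(1)\Big).
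\]
Choose $\tau$ small and then $s/r$ large. For large $C_*$, the last term is at most $\eps/2$. Thus either $\eps\le4C\eps_m$ or $\chi\ge\eps/(4C)$, which proves the claim.
\end{proof}

\begin{lemma}[Pruning]\label{lem:prune}
The output of \textsc{Prune} satisfies $\eps_+\lesssim\eps+\eps_m$ w.o.p.
\end{lemma}

\begin{proof}
By \eqref{eq:decomp}, $q'q^\T=\beta\beta^\T+f'f^\T+E_1+E_2$, where
\[
E_1=\beta f^\T+f'\beta^\T+f'(\zeta\Pi)^\T,\qquad E_2=\beta\zeta^\T+\zeta'q^\T.
\]
Lemma~\ref{lem:basic} gives $\E E_2=0$ and $\nN{\E[f'f^\T]}\lesssim\eps^2$. For fixed $A$, it also gives
\[
\ip A{\E E_1}=\E\ip{A^\T\beta}f+\E\ip{A\beta+A\zeta\Pi}{f'}\lesssim\eps\nF A,
\]
so $\nF{\E E_1}\lesssim\eps$. W.o.p., $\nF{f'f^\T+E_1}\lesssim L\sqrt r\,\eps$ and $\nF{E_2}\lesssim L\nu\sqrt{kd}$. Let $\Sigma=\Eh[\beta\beta^\T]$. By Lemma~\ref{lem:conc}(b), $Z_3-\Sigma$ is the sum of a matrix of nuclear norm at most $C\eps^2$ and a matrix of Frobenius norm at most $C(\eps+\eps_m)$.

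We have $\Sigma=P_0\Sigma P_0$, and Lemma~\ref{lem:conc}(c) applied to $\phi\phi^\T$ gives $\Sigma\succeq P_0/4$. The output projection $P_+$ maximizes $\ip{Z_3}{\cdot}$ over projections of rank $r$. Hence
\[
\tfrac14\eps_+^2\le\ip\Sigma{P_0-P_+}\le\ip{Z_3-\Sigma}{P_+-P_0}\lesssim\eps^2+(\eps+\eps_m)\eps_+,
\]
which implies the claim.
\end{proof}

The constants in the last two lemmas do not depend on $J$. We can therefore fix $J$ so that one epoch gives, w.o.p.,
\begin{equation}\label{eq:epoch}
\eps_+\le\eps/2+C\eps_m.
\end{equation}
From now on $k\lesssim r$.

\begin{lemma}[Correction]\label{lem:correct}
Suppose that $\dim\cU=r$ and $\eps\le c_0$, for a small constant $c_0$. Let $x>0$. On an event that holds w.o.p., less an event of probability at most $e^{-x}$, the output of \textsc{Correct} satisfies
\begin{align*}
\eps_+&\lesssim\eps_m+\eps(\theta+\rho_m),\\
\theta_+&\lesssim\nu\sqrt{(d+x)/m}+\rho_m\eps_m+\eps(\theta+\rho_m).
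\end{align*}
\end{lemma}

\begin{proof}
Let $\Delta=P^\perp B_0(PB_0)^\dagger\in\cT$. Then $\Delta b=P^\perp b$ for $b\in\cB_0$, and $\nm\Delta\le2\theta$, $\nF\Delta\le2\eps$. The output contains $Pb+\hat\Delta b=b+(\hat\Delta-\Delta)b$. Thus
\[
\eps_+\le\nF{\hat\Delta-\Delta},\qquad\theta_+\le\nm{\hat\Delta-\Delta}.
\]
We give $\cT$ the Frobenius norm and write $\lVert\cdot\rVert$ for the induced operator norm. Every $A\in\cT$ has rank at most $r$. Let $\cH(A)=\E[MAq'q^\T]$.

\emph{Invertibility.} Both $M$ and $q$ are known when $I_4$ begins, so $\zeta'$ does not contribute to $\cH$. Lemma~\ref{lem:outer} with $\mathcal S=\im A$ and Lemma~\ref{lem:basic} give
\[
\ip A{\cH(A)}=\E\ip{A\bar q}{MA(\beta+f')}\ge c\nF{AB_0}^2-C(\eps+\kappa)\nF A^2.
\]
Since $\nF{AB_0}^2\ge(1-\theta^2)\nF A^2$, we get $\lVert\cH^{-1}\rVert\lesssim1$.

Next, $q'q^\T=(\beta+f')\bar q^\T+\zeta'q^\T$. For any fixed $A$, Lemma~\ref{lem:basic} thus gives, w.o.p.,
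\[
\nF{Aq'q^\T}+\nF{Aq(q')^\T}\lesssim L\sqrt r\,(1+\nu)\nF A.
\]
Consider the random operator $A\mapsto MAq'q^\T$, whose adjoint is $A\mapsto M^\T Aq(q')^\T$. The last bound with $A=P$ shows that its norm is w.o.p.\ at most $CDLr(1+\nu)\lesssim LN_0$. With $\nm{MQ}+\nm{QM}\lesssim\sqrt D$, the same bound shows that both of its second moments have norm at most $CDL^2r(1+\nu^2)\lesssim L^2N_0$. Lemma~\ref{lem:conc}(a) gives $\lVert\hat\cH-\cH\rVert\lesssim\rho_m$. Hence $\hat\cH$ is invertible and $\lVert\hat\cH^{-1}-\cH^{-1}\rVert\lesssim\rho_m$.

\emph{Linearization.} By \eqref{eq:decomp}, $\hat\cH(\hat\Delta-\Delta)=\Xi_1-\Xi_2$, where
\[
\Xi_1=\Eh[\xi q^\T],\qquad\Xi_2=\Eh[M\Delta(f'+\zeta')q^\T].
\]
We have $\nF{\Xi_1}\lesssim\eps_m$ by \eqref{eq:Z1}. For $A\in\cT$,
\[
\ip A{\E\Xi_2}=\E\ip{A\bar q}{M\Delta f'}\lesssim\theta\eps\nF A.
\]
The summands of $\Xi_2$ have Frobenius norm at most $C\eps L\sqrt{Dr}\,(1+\nu)$ w.o.p. Lemma~\ref{lem:conc}(b) and \eqref{eq:N0} give $\nF{\Xi_2}\lesssim\eps(\theta+\rho_m)$. Therefore
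\begin{equation}\label{eq:linear}
\nF{\hat\Delta-\Delta-\cH^{-1}(\Xi_1)}\lesssim\rho_m\eps_m+\eps(\theta+\rho_m).
\end{equation}
This proves the bound on $\eps_+$.

\emph{The leading term.} Consider the positive semidefinite quadratic form $A\mapsto\nF{WAq}^2$ on $\cT$. By Lemma~\ref{lem:basic}, its mean has norm at most $C(1+\mu)/T$, and w.o.p.\ its own norm is at most $CDLr(1+\mu)/T$. Lemma~\ref{lem:conc}(c) gives, w.o.p.,
\begin{equation}\label{eq:qv}
\sigma^2\,\Eh\nF{WAq}^2\lesssim\nu^2\nF A^2\qquad\text{for all }A\in\cT.
\end{equation}
For unit vectors $u\in\cU^\perp$ and $v\in\cU$, let $A=(\cH^{-1})^*(uv^\T)$. This matrix is deterministic, $\nF A\lesssim1$, and
\[
u^\T\cH^{-1}(\Xi_1)v=\Eh\ip{WAq}w.
\]
Row $t$ of $WAq$ is $\cF_t$-measurable, because $W$ vanishes on $I_1$. Apply \eqref{eq:mart} to the whole batch, with the variance bound \eqref{eq:qv}. Take a union bound over $1/4$-nets for $u$ and $v$, which give at most $9^d$ pairs. On the event \eqref{eq:qv}, less an event of probability $e^{-x}$, we obtain $\nm{\cH^{-1}(\Xi_1)}\lesssim\nu\sqrt{(d+x)/m}$. With \eqref{eq:linear}, this proves the bound on $\theta_+$.
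\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every batch has $m\gtrsim N/L$, so
\[
\eps_m\lesssim\bar\eps:=L^2\nu\sqrt{rd/N},\qquad\rho_m\lesssim\bar\rho:=L^2\sqrt{N_0/N}.
\]
There are at most $N$ calls, so all the events that hold w.o.p.\ hold together with probability at least $1-\delta/2$. By \eqref{eq:epoch},
\[
\eps(\tilde\cB)\le4^{-L}\sqrt r+C\bar\eps\lesssim\bar\eps.
\]
This proves \eqref{eq:prelim}.

Now assume $N\ge C_*L^8rN_0$. By \eqref{eq:N0},
\begin{equation}\label{eq:small}
\bar\eps\le\frac{o(1)}{L^2},\qquad\bar\rho\le\frac{o(1)}{L^2\sqrt r}.
\end{equation}
Apply Lemma~\ref{lem:correct} with $x=\ell L$ to the first $\lceil L\rceil$ corrections. As long as $\eps\lesssim\bar\eps$, it gives
\[
\eps_+\le\eps/2+C\bar\eps,\qquad\theta_+\le\theta/2+C\bar\eps/\sqrt r.
\]
By induction, $\eps\lesssim\bar\eps$ throughout. Since $2^{-L}\le r^{-1/2}$, these calls end with $\theta\lesssim\bar\eps/\sqrt r$. For the last call, take $m=\lfloor N/2\rfloor$ and $x=\log(2/\delta)$. Then
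\[
\theta(\hat\cB)\lesssim\nu\sqrt{\frac{d+\log(2/\delta)}N}+\bar\eps\Big(\bar\rho+\frac{\bar\eps}{\sqrt r}\Big).
\]
By \eqref{eq:small}, the last term is at most $\bar\eps/(L^2\sqrt r)=\nu\sqrt{d/N}$. This proves \eqref{eq:main}.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}
In this appendix, $e_1,\dots,e_d$ is the standard basis of $\R^d$.

\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
Let $X$, $\phi$ and $w$ have independent centered Gaussian entries with variances $1$, $1/p$ and $\sigma^2$. Take a $1/2$-separated set of $e^{c(d-r)}$ unit vectors $v$ in the span of $e_{r+1},\dots,e_d$. For $0<\eta\le1/2$, put
\[
B_v=\big[e_1,\dots,e_{r-1},\sqrt{1-\eta^2}\,e_r+\eta v\big],\qquad P_v=B_vB_v^\T.
\]
For $v\ne v'$, we have $\nm{P_v-P_{v'}}\ge\eta/3$, $\nF{B_v-B_{v'}}\le2\eta$ and $\nF{P_v-P_{v'}}\le4\eta$.

We bound the Kullback--Leibler divergence between the laws of one record in two ways. Revealing $\phi$ bounds it by $2T\eta^2/\sigma^2$. Alternatively, given $X$, the $p$ columns of $Y$ are independent centered Gaussians with covariance $\Sigma_v=XP_vX^\T/p+\sigma^2I_T$. The symmetrized divergence of one column is
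\[
\tfrac12\tr\big(\Sigma_v^{-1}(\Sigma_v-\Sigma_{v'})\Sigma_{v'}^{-1}(\Sigma_v-\Sigma_{v'})\big)\le\frac{\nF{\Sigma_v-\Sigma_{v'}}^2}{2\sigma^4}.
\]
Since $P_v-P_{v'}$ has trace zero, $\E\nF{X(P_v-P_{v'})X^\T}^2=T(T+1)\nF{P_v-P_{v'}}^2$. The divergence is thus also at most $16T^2\eta^2/(p\sigma^4)$. The smaller of the two bounds is at most $32\eta^2/\nu^2$. Fano's inequality with $\eta=c\min\{1,\nu\sqrt{(d-r)/N}\}$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
The notation of this proof is local. In the first model $\P$, all coordinates of $\phi\in\R^r$, of $x_t\in\R^d$ and of $(\epsilon_t)_{t\le T}$ are independent uniform signs. Let $\beta=(\phi,0)$ and $y_t=\ip\beta{x_t}+\sigma\epsilon_t$. For a vector $x$ of independent signs and a unit vector $u$,
\begin{equation}\label{eq:signs}
\E\exp(\ip ux^2/4)\le\sqrt2,\qquad\P[\ip ux^2\ge1/2]\ge1/12,
\end{equation}
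by sub-Gaussianity and the Paley--Zygmund inequality. So (A1)--(A4) hold, with $\cB_0$ spanned by $e_1,\dots,e_r$.

The second model keeps the same observations and attaches a different parameter to them. Let $n=r-1$ and $a=e^{-T/(r-2)}/(100rT^2)$. Let $g_t\in\R^n$ consist of the first $n$ coordinates of $x_t$, and let $h_t$ be its coordinate $r+1$. For $\omega\in\Omega=\{\pm e_1,\dots,\pm e_n\}$, also viewed as a subset of $\R^n$, put
\[
\beta'=\beta+\sigma a\,\omega+\sigma a^2\phi_re_{r+1},\qquad
\lambda_t(\omega)=\frac{\ip{x_t}{\beta'-\beta}}\sigma=a\ip{g_t}\omega+a^2\phi_rh_t.
\]
Then $|\lambda_t|\le2a$, and $\beta'$ lies in the span $\cB_0'$ of $e_1,\dots,e_n$ and $e_r+\sigma a^2e_{r+1}$.

\emph{The law of $\omega$.} We define probability vectors $\pi_0,\pi_1^+,\pi_1,\dots,\pi_T^+,\pi_T$ on $\Omega$, starting from the uniform law $\pi_0$. Let $\mu_{t-1}$ and $\Sigma_{t-1}$ be the mean and covariance of $\pi_{t-1}$, and set
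\begin{align*}
\mu_t^+&=\frac n{n-1}\Big(I_n-\frac{g_tg_t^\T}n\Big)\mu_{t-1}-\frac{a\phi_rh_t}n\,g_t,\\
\pi_t^+(\omega)&=\pi_{t-1}(\omega)\big(1+\ip{\Sigma_{t-1}^{-1}(\mu_t^+-\mu_{t-1})}{\omega-\mu_{t-1}}\big),\\
\pi_t(\omega)&=\pi_t^+(\omega)\big(1+\epsilon_t\lambda_t(\omega)\big).
\end{align*}
The vector $\pi_t^+$ has total mass one and mean $\mu_t^+$. Since $\nm{g_t}^2=n$, we have $\ip{g_t}{\mu_t^+}=-a\phi_rh_t$. Hence $\lambda_t$ has mean zero under $\pi_t^+$, and $\pi_t$ also has mass one.

We check by induction that every multiplier in this recursion lies within $1/(4T)$ of one. This is clear for $1+\epsilon_t\lambda_t$. If it holds for all multipliers before time $t$, then $\pi_{t-1}\ge(1-1/(4T))^{2T}\pi_0\ge\pi_0/2$, so $\Sigma_{t-1}\succeq I_n/(2n)$. The means satisfy
\[
\nm{\mu_j^+}\le\frac n{n-1}\nm{\mu_{j-1}}+a\quad(j\le t),\qquad\nm{\mu_j}\le\nm{\mu_j^+}+2a\quad(j<t).
\]
Thus $\mu_{t-1}$ and $\mu_t^+$ have norm at most $3aTe^{T/(r-2)}=3/(100rT)$. The multiplier defining $\pi_t^+$ then differs from one by at most $2n\cdot\frac6{100rT}\cdot2\le\frac1{4T}$. This completes the induction, and all the vectors are positive.

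Define the second model $\mathbb Q$ by drawing $(\phi,X,\epsilon)$ from $\P$ and then $\omega$ from $\pi_T$. Its parameter is $\beta'$ and its noise is $w_t'=y_t-\ip{\beta'}{x_t}=\sigma(\epsilon_t-\lambda_t(\omega))$. The law of $(X,Y)$ is unchanged.

\emph{The assumptions under $\mathbb Q$.} Under $\P$, averaging $\mu_t^+$ over $x_t$ gives $\mu_{t-1}$, so averaging $\pi_t^+$ gives $\pi_{t-1}$. Averaging $\pi_t$ over $\epsilon_t$ gives $\pi_t^+$. The sequence is therefore a martingale, and its terms are the successive conditional laws of $\omega$ under $\mathbb Q$. Bayes' rule now gives three facts.
\begin{itemize}
\item The variable $\omega$ is uniform and independent of $\phi$. In the natural orthonormal basis of $\cB_0'$, the coefficient vector of $\beta'$ is
\[
\phi'=\big((\phi_1,\dots,\phi_n)+\sigma a\,\omega,\ \sqrt{1+\sigma^2a^4}\,\phi_r\big).
\]
Its second moment is at least $I_r$. Since $\sigma a\le1$, \eqref{eq:signs} gives (A1).
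\item Given $\phi$, $\omega$, the past and $x_t$, the sign $\epsilon_t$ has mean $\lambda_t(\omega)$. So $w_t'$ is centered and lies in an interval of length $2\sigma$. Hoeffding's lemma gives (A2).
\item Given $\phi$, $\omega$ and the past, $x_t$ has density $\pi_t^+(\omega)/\pi_{t-1}(\omega)\le5/4$ with respect to uniform signs. Since $\frac54\sqrt2\le2$, iterating \eqref{eq:signs} gives (A4).
\end{itemize}
Assumption (A3) concerns only the law of $X$, which is the same as under $\P$.

Finally, $T^4\le r^4e^{4T/r}$ and $2/(r-2)\le6/r$, so
\[
\nm{\sin\Theta(\cB_0,\cB_0')}=\frac{\sigma a^2}{\sqrt{1+\sigma^2a^4}}\ge\frac{\sigma a^2}2\ge10^{-5}\,\sigma r^{-6}e^{-10T/r}.\qedhere
\]
\end{proof}

\end{document}
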